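# What Independence Is Worth in Matroid Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Perrault, Perchet and Valko (2019) used independence of the rewards to lower the coefficient of $\sqrt{T\log T}$ in the regret bound for matroid semi-bandits from $\sqrt{nm}$ to $\sqrt n\log m$, where $n$ is the number of arms and $m$ is the rank. We determine how far such an improvement can go, for every matroid, among guarantees that hold with probability $1-\delta$. In units of $\sqrt{2T\log(1/\delta)}$, the asymptotically optimal regret over the bases is exactly $\sqrt{n-m}$ for *independent* rewards. For *arbitrarily correlated* rewards it is $\sqrt{n-m+D^2}$ up to an additive $2$, where $D\le m$ is the largest number of exchanges separating two bases. Independence is therefore worth a factor of about $\sqrt{1+D^2/(n-m)}$. This factor tends to $1$ when $m=o(\sqrt n)$, and to $\sqrt3$ for spanning trees of complete graphs. The upper bounds are attained by efficient algorithms.

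## 1. Introduction

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a feasible set of at most $m$ out of $n$ arms. It sees the reward of each chosen arm and collects their sum. The difficulty of the problem depends on how the rewards within a round are related. For general action sets, independence saves a factor of about $m$ in the gap-dependent regret (Combes et al., 2015; Kveton et al., 2015; Degenne & Perchet, 2016). On matroids this saving disappears (Kveton et al., 2014a).

Perrault et al. (2019) found a use for independence on matroids in the *gap-free* bound. For independent rewards, and more generally for multivariate sub-Gaussian ones, they gave efficient algorithms with the expected regret bound $O(\sqrt{n\log^2(m)\,T\log T})$. This is smaller by a factor $\sqrt m/\log m$ than the bound $O(\sqrt{nmT\log T})$ of Kveton et al. (2014a), which allows any correlation. A comparison of two upper bounds leaves two questions open: 1° *Can the coefficient $\sqrt n\log m$ be lowered further?* 2° *How much of the saving is owed to the assumption on the rewards?*

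Worst-case expected regret cannot tell the two reward classes apart. Expected regret $O(\sqrt{nmT})$ is achievable for arbitrary bounded rewards (Audibert et al., 2014), in polynomial time (Chen & Honda, 2026). Independent rewards on a partition matroid already force this rate (Kveton et al., 2014b). However, the $\log T$ in the two bounds above has a meaning: it is the cost of confidence regions that fail with probability polynomially small in $T$. We therefore ask both questions for the regret that can be guaranteed with probability $1-\delta$, with $\delta=1/T$ as the main example.

**Our contributions.** We answer both questions for every matroid, whether the actions are its bases or its independent sets. For bases, the answers are as follows.

1. With independent rewards, the best guarantee is $(1+o(1))\sqrt{2(n-m)T\log(1/\delta)}$. So for $n\ge 2m$, a high-confidence bound can improve on the rate of Perrault et al. by a factor of order $\log m$, and by no more.
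2. With arbitrary correlation, the coefficient $\sqrt{n-m}$ becomes $\sqrt{n-m+D^2}$, up to an additive $2$. The cost of correlation is thus *added* to the number of arms, whereas in the bound $\sqrt{nm}$ it multiplies it. If $m=O(\sqrt n)$, the whole factor $\sqrt m$ can be saved with no independence assumption.

These constants are asymptotic in $T$. For $n\ge2m$, we also show that the same rates hold up to universal constants as soon as $\log(1/\delta)$ is at least of order $m$.

**Related work.** For $m=1$, the order $\sqrt{nT\log(1/\delta)}$ is known to be optimal (Audibert & Bubeck, 2010; Gerchinovitz & Lattimore, 2016; Lattimore & Szepesvári, 2020, Chapter 17). For multiple plays, Vural et al. (2019) obtained $O(\sqrt{nmT\log(n/\delta)})$, even against an adversary. We know of no earlier result that determines the optimal dependence on $\delta$ for matroid semi-bandits.

Our main algorithm adds a variance bonus to importance-weighted estimates, following Auer et al. (2002) and Abernethy & Rakhlin (2009). Bacchiocchi et al. (2026) make such a bonus affine by using $u_i^2=u_i$ on incidence vectors, for $m$-sets with full-bandit feedback. We use the same device. Negatively correlated rounding has been applied to semi-bandits by Sankararaman & Slivkins (2018) and Wen (2025). Our new ingredients are an affine variance bound of value $n-m+D^2$, and an instance that forces both terms at once.

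## 2. Background

We write $e_A\in\{0,1\}^n$ for the incidence vector of $A\subseteq[n]$, and $e_i$ for $e_{\{i\}}$.

### 2.1. Matroid Semi-Bandits

Fix a loopless matroid of rank $m$ on $[n]$, with $n\geq2$, independent sets $\mathcal I$ and bases $\mathcal B$. The action set $\mathcal A$ is either $\mathcal B$ or $\mathcal I$, and we assume $|\mathcal A|\ge2$. Let $P$ be the convex hull of $\{e_A:A\in\mathcal A\}$. For $E\subseteq[n]$, let $P_E$ be the face of $P$ whose points vanish outside $E$. Our bounds involve two parameters,
$$
k\triangleq\begin{cases}n-m&\text{if }\mathcal A=\mathcal B,\\ n&\text{if }\mathcal A=\mathcal I,\end{cases}
\qquad
D\triangleq\frac12\max_{A,A'\in\mathcal A}|A\triangle A'| .
$$
They satisfy $1\le D\le\min\{m,k\}$.

The reward vectors $X_1,X_2,\dots$ are i.i.d. copies of a vector $X$ with unknown mean $\mu\in[-1,1]^n$. In round $t$, the agent plays $A_t\in\mathcal A$ and observes $X_{i,t}$ for $i\in A_t$. Let $A^\star$ be an optimal action. We put $\Delta(x)\triangleq\mu^\top(e_{A^\star}-x)$ and $\Delta(A)\triangleq\Delta(e_A)$. The (pseudo-)regret is the random variable
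$$\mathcal R_T\triangleq\sum_{t=1}^T\Delta(A_t).$$

We consider four of the reward classes of Perrault et al. (2019):

- $\mathcal D_{\rm ind}$: $X\in[-1,1]^n$, with mutually independent coordinates.
- $\mathcal D_{\rm sg}$: $\mathbb E\, e^{v^\top(X-\mu)}\le e^{\|v\|_2^2/2}$ for all $v\in\mathbb R^n$.
- $\mathcal D_{\rm cor}$: $X\in[-1,1]^n$, with any joint law.
- $\mathcal D_{\rm csg}$: $\mathbb E\, e^{a(X_i-\mu_i)}\le e^{a^2/2}$ for all $i$ and all $a\in\mathbb R$, with any joint law.

Hoeffding's lemma gives $\mathcal D_{\rm ind}\subset\mathcal D_{\rm sg}$ and $\mathcal D_{\rm cor}\subset\mathcal D_{\rm csg}$. In each pair, we prove the lower bound for the smaller class and the upper bound for the larger one.

### 2.2. Regret at High Confidence

**Definition 1.** For a class $\mathcal D$, let $Q_{T,\delta}(\mathcal D)$ be the infimum of the numbers $q$ such that some policy satisfies $\mathbb P(\mathcal R_T>q)\le\delta$ for every distribution in $\mathcal D$. The policy may be randomized and may depend on $\mathcal A$, $\mathcal D$, $T$ and $\delta$.

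Except in Theorem 3, we fix the matroid and a sequence $\delta=\delta_T$ such that $\ell\triangleq\log(1/\delta)$ satisfies $\ell\to\infty$ and $\ell/T\to0$. We then define
$$
\underline\tau(\mathcal D)\triangleq\liminf_{T\to\infty}\frac{Q_{T,\delta}(\mathcal D)}{\sqrt{2T\ell}},
\qquad
\overline\tau(\mathcal D)\triangleq\limsup_{T\to\infty}\frac{Q_{T,\delta}(\mathcal D)}{\sqrt{2T\ell}} .
$$

*Table 1. The bounds of Theorems 1 and 2.*

| Rewards | Actions | $\underline\tau$ is at least | $\overline\tau$ is at most |
|---|---|---|---|
| $\mathcal D_{\rm ind}$ or $\mathcal D_{\rm sg}$ | $\mathcal B$ | $\sqrt k$ | $\sqrt k$ |
| $\mathcal D_{\rm ind}$ or $\mathcal D_{\rm sg}$ | $\mathcal I$ | $\sqrt{k-1}$ | $\sqrt k$ |
| $\mathcal D_{\rm cor}$ or $\mathcal D_{\rm csg}$ | $\mathcal B$ or $\mathcal I$ | $\sqrt{k+D^2}-2$ | $\sqrt{k+D^2}$ |

## 3. Lower Bounds

### 3.1. A Generic Construction

In our instances, some arms share a single random sign and the others each have their own. Fix a set $O\subseteq[n]$ and a vector $s\in\{-1,0,1\}^n$ that vanishes on $O$. Let $\varepsilon\triangleq\sqrt{2\ell/T}$.

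Given $\theta\in\mathbb R^{\{0\}\cup O}$ and $T$ large enough, take independent signs $\xi_j\in\{-1,1\}$ with means $\varepsilon\theta_j$, and set
$$
X=\xi_0\,s+\sum_{i\in O}\xi_i\,e_i. \tag{1}
$$
The mean of $X$ is $\varepsilon\nu(\theta)$, where $\nu(\theta)\triangleq\theta_0s+\sum_{i\in O}\theta_ie_i$. These laws belong to $\mathcal D_{\rm cor}$. If $s=0$, they belong to $\mathcal D_{\rm ind}$.

**Lemma 1.** *Fix $O$, $s$ and $\theta$. For $x,u\in P$, let*
$$
\Phi(x,u)\triangleq\nu(\theta)^\top(u-x)+\sqrt{\big(s^\top(u-x)\big)^2+\sum_{i\in O}\frac{(u_i-x_i)^2}{x_i}},
$$
*with $0/0=0$ and $a/0=\infty$ for $a>0$. If $\mathcal D$ contains all laws of the form (1) with these $O$ and $s$, then*
$$\underline\tau(\mathcal D)\ge\inf_{x\in P}\sup_{u\in P}\Phi(x,u).$$

The proof is in Appendix A. The point $x$ stands for the average play of the agent under $\theta$. The square root is the largest advantage that $u$ can gain over $x$ from a perturbation of $\theta$ that this play cannot exclude at level $\delta$.

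The argument is a change of measure in the manner of Lai & Robbins (1985). The right-hand side is close in spirit to the constrained decision-estimation coefficient of Foster et al. (2023). What matters here is that no constant factor is lost.

### 3.2. Independent and Correlated Rewards

**Theorem 1.** *For every matroid, the following bounds hold.*

- *$\underline\tau(\mathcal D_{\rm ind})\ge\sqrt k$ if $\mathcal A=\mathcal B$, and $\underline\tau(\mathcal D_{\rm ind})\ge\sqrt{k-1}$ if $\mathcal A=\mathcal I$.*
- *$\underline\tau(\mathcal D_{\rm cor})\ge\sqrt{k+D^2}-2$ in both cases.*

We prove Theorem 1 in Appendix B. Two separate instances would give only $\max\{\sqrt k,D\}$ in the second item. To obtain the sum under the root, we let one sign decide between two actions at maximal distance, and we make all remaining arms slightly worse. Their handicap is tuned so that the agent does best by spending one play per round on them, on average.

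The alternative instance then changes two things: it tilts the common sign, and it raises the mean of one neglected arm. Inserting that arm into an action costs at most one exchange. A single action can therefore profit from both changes almost in full.

## 4. Efficient Algorithms Matching the Lower Bounds

### 4.1. An Affine Variance Bound

We use two properties of matroids.

**Fact 1** (matroid union; see Schrijver, 2003, Chapter 42). *Let $\operatorname{rk}$ be the rank function. Then*
$$\max_{A,A'\in\mathcal I}|A\cup A'|=\min_{Z\subseteq[n]}\big(|Z|+2\operatorname{rk}([n]\setminus Z)\big),$$
*and a minimizer $Z$ can be found in polynomial time.*

**Fact 2** (Chekuri et al., 2010). *Given $x\in P$, one can sample $A\in\mathcal A$ in polynomial time so that $\mathbb P(i\in A)=x_i$ for all $i$, and $\mathbb P(S\subseteq A)\le\prod_{i\in S}x_i$ for all $S\subseteq[n]$.*

Fact 1 implies that $\mathcal A$ fits in an $\ell_1$-ball whose radius is exactly half its diameter. That is, some $z\in[0,1]^n$ satisfies
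$$
\|e_A-z\|_1\le D\qquad\text{for all }A\in\mathcal A. \tag{2}
$$
If $\mathcal A=\mathcal B$, the maximum in Fact 1 equals $m+D$. We take $z=e_Z$ and get $\|e_A-z\|_1=|Z|+2|A\setminus Z|-m\le D$. If $\mathcal A=\mathcal I$, the maximum equals $2D$. We take $z=e_Z/2$ and get $\|e_A-z\|_1=|Z|/2+|A\setminus Z|\le D$.

For $x\in P$ with support $E$, we now define a number $V$, a center $c=c(x)$ and an affine function $b_x$.

- For the class $\mathcal D_{\rm sg}$, let $V\triangleq k$, $c\triangleq x$, and
$$b_x(u)\triangleq\sum_{i\in E}\frac{(1-2x_i)u_i+x_i^2}{x_i}.$$
- For the class $\mathcal D_{\rm csg}$, let $V\triangleq k+D^2$, $c_i\triangleq\min\{z_i,2x_i\}$, $d\triangleq z-c$, and
$$b_x(u)\triangleq(D-\|d\|_1)^2+4D\,d^\top u+\sum_{i\in E}\frac{1-x_i}{x_i}\big((1-2c_i)u_i+c_i^2\big).$$

**Lemma 2.** *Let $A$ be drawn from $x$ as in Fact 2, independently of $X$. For either class, $b_x(x)\le V$, and*
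$$
\mathbb E\bigg[\Big(\sum_{i\in A}(X_i-\mu_i)\frac{u_i-c_i}{x_i}\Big)^2\bigg]\le b_x(u)\qquad\text{for all }u\in P_E .
$$

The proof is in Appendix C. The cap at $2x_i$ serves two purposes. It is low enough that rarely played arms do not inflate the term $k$, and high enough that the term $D^2$ given by (2) is preserved.

### 4.2. Elimination Followed by Gradient Ascent

Algorithm 1 has two phases. The first is successive elimination (Even-Dar et al., 2006). It removes arms with large gaps and gives a rough estimate $\bar\mu$, at a negligible cost.

The second phase is online gradient ascent (Zinkevich, 2003) with the bonus $b_x$. The factor $1-\tanh(\lambda q_t)$ is a second-order correction, of the kind used by Cesa-Bianchi et al. (2007). Here it moves the center of the variance from $x_t$ to $c(x_t)$, with no need to know the covariance of $X$.

> **Algorithm 1.** Input: $T$, $\delta$, $\alpha\in(0,1)$, and one of the two triples $(V,c,b)$. The algorithm stops after $T$ rounds.
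>
> Set $\lambda=\sqrt{2\ell/(VT)}$, $J=\lceil\log_2(\alpha/\lambda)\rceil$ and $E_0=[n]$. For each $i$, let $B_{0,i}$ be any action containing $i$.
>
> **Phase 1.** For $j=1,\dots,J$:
> 1. For each $i\in E_{j-1}$, play $B_{j-1,i}$ for $N_j=\lceil2\cdot4^j\log(n2^{J-j+4}/\delta)\rceil$ rounds. Let $\bar\mu_i$ be the average reward of arm $i$ in these rounds.
> 2. For each $i\in E_{j-1}$, let $B_{j,i}$ maximize $\bar\mu^\top e_A$ over actions with $i\in A\subseteq E_{j-1}$.
> 3. Keep $i$ in $E_j$ if $\bar\mu^\top e_{B_{j,i}}\ge\max_{A\in\mathcal A,\,A\subseteq E_{j-1}}\bar\mu^\top e_A-2m2^{-j}$.
>
> **Phase 2.** Let $E=E_J$. If $E=\emptyset$, play $\emptyset$ until the end. Otherwise set $\bar\mu_i=0$ for $i\notin E$, and let
> $$w=\frac1{|E|}\sum_{i\in E}e_{B_{J,i}},\qquad K=(1-\alpha^2)P_E+\alpha^2w .$$
> Start from the point $w$. In each remaining round $t$:
> 1. Draw $A_t$ from the current point $x_t$ by Fact 2, and play it.
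> 2. Set $\zeta_t=\sum_{i\in A_t}\frac{X_{i,t}-\bar\mu_i}{x_{i,t}}\,e_i$ and $q_t=\zeta_t^\top(x_t-c(x_t))$.
> 3. Set $g_t=\bar\mu+(1-\tanh(\lambda q_t))\,\zeta_t+\frac\lambda2\nabla b_{x_t}$.
> 4. Let $x_{t+1}$ be the Euclidean projection of $x_t+g_t/\sqrt T$ onto $K$.

Each round takes $\mathrm{poly}(n)$ operations on real numbers and calls to an independence oracle. Indeed, Phase 1 needs only the greedy algorithm, and projection onto a matroid polytope reduces to submodular minimization (Fujishige, 2005).

**Theorem 2.** *There is a constant $C$, depending only on $n$, with the following property. For each $\alpha\in(0,1)$ and all large enough $T$, Algorithm 1 satisfies*
$$
\mathbb P\Big(\mathcal R_T>(1+C\alpha)\sqrt{2VT\ell}\Big)\le\delta
$$
*for every distribution in the corresponding class. Hence $\overline\tau(\mathcal D_{\rm sg})\le\sqrt k$ and $\overline\tau(\mathcal D_{\rm csg})\le\sqrt{k+D^2}$.*

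The proof is in Appendix D. Dividing the bounds of Theorems 1 and 2 gives the value of independence.

**Corollary 1.** *Let $\mathcal A=\mathcal B$. As $T\to\infty$, every limit point of the ratio $Q_{T,\delta}(\mathcal D_{\rm cor})/Q_{T,\delta}(\mathcal D_{\rm ind})$ lies in*
$$
\Big[\sqrt{1+D^2/k}-2/\sqrt k,\ \ \sqrt{1+D^2/k}\,\Big].
$$

### 4.3. Finite Horizons

Theorems 1 and 2 do not say how small $\delta$ must be. Up to universal constants, the next result does.

**Theorem 3.** *Let $\mathcal A=\mathcal B$, $T\geq1$ and $\delta\in(0,1)$. Put $\ell_+=\log(4/\delta)$ and $\ell_-=\log(1/(4\delta))$.*

- *There is a policy such that, for every distribution in $\mathcal D_{\rm cor}$, with probability at least $1-\delta$,*
$$\mathcal R_T\le6\sqrt{nmT}+(8\sqrt n+3D)\sqrt{T\ell_+}.$$
*On $\mathcal D_{\rm ind}$, the same policy satisfies this bound with $\sqrt D$ in place of $D$.*
- *If $m\le\ell_-\le T/k$, then*
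$$Q_{T,\delta}(\mathcal D_{\rm ind})\ge\tfrac15\sqrt{kT\ell_-},\qquad Q_{T,\delta}(\mathcal D_{\rm cor})\ge\tfrac15\max\{\sqrt k,2D\}\sqrt{T\ell_-}.$$

We prove Theorem 3 in Appendix E. For $n\ge2m$ and $m\le\ell_-\le T/k$, it gives
$$Q_{T,\delta}(\mathcal D_{\rm ind})=\Theta\big(\sqrt{nT\ell}\big),\qquad Q_{T,\delta}(\mathcal D_{\rm cor})=\Theta\big(\sqrt{(n+D^2)T\ell}\big)$$
on every matroid. One policy attains both rates without being told whether the rewards are independent.

## 5. Examples

We call the limiting ratio in Corollary 1 the *gain*.

**Multiple plays.** For the uniform matroid with $m\le n/2$, we have $k=n-m$ and $D=m$. As $n\to\infty$, the gain tends to $1$ if $m=o(\sqrt n)$, and to $\sqrt{1+a^2}$ if $m\sim a\sqrt n$.

**Spanning trees.** The experiments of Perrault et al. (2019) use the spanning trees of a complete graph. With $v\ge4$ vertices, there are two edge-disjoint spanning trees, so $D=m=v-1$ and $k=\binom{v-1}2$. The gain tends to $\sqrt3$ as $v\to\infty$, while $\sqrt m/\log m$ is unbounded.

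**The largest gain.** Since $D\le\min\{m,k\}$, the gain has order $\sqrt m$ exactly when $n=O(m)$ and $D=\Omega(m)$. Choosing one arm from each of $m$ pairs is an example.

**Beyond matroids.** Let $\mathcal A$ consist of $n/m\ge2$ disjoint blocks of $m$ arms. Our proofs for independent rewards with $\mathcal A=\mathcal B$ use only that the actions have equal size and cover $[n]$. So the independent coefficient is still $\sqrt{n-m}$.

Now give all arms in a block the same reward. This is a bandit with $n/m$ arms whose regret is multiplied by $m$. By Theorem 1 in rank one, the correlated coefficient is at least $m\sqrt{n/m-1}=\sqrt{m(n-m)}$. The gain is thus at least $\sqrt m$ for every $n$, and the bound $\sqrt{k+D^2}$ fails without the matroid structure.

## 6. Discussion

On a matroid, negatively correlated sampling of the arms does most of the work that independence of the rewards would do. The remaining term $D^2$ is the cost of deciding between two distant actions from one shared source of noise.

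Some additive correction to $\sqrt{k+D^2}$ is necessary. For bases in rank one, only one arm is seen per round, so correlation is irrelevant and the coefficient is $\sqrt k$. We have not determined the exact correction, which lies in $[0,2]$, for each matroid. Our algorithms also use $T$ and $\delta$, and we have not studied anytime versions.

## References

- Abernethy, J. and Rakhlin, A. Beating the adaptive bandit with high probability. *COLT*, 2009.
- Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Bacchiocchi, F., Cesari, T., and Colomboni, R. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
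- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- Chen, B. and Honda, J. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
- Combes, R., Talebi, M. S., Proutiere, A., and Lelarge, M. Combinatorial bandits revisited. *NeurIPS*, 2015.
- Degenne, R. and Perchet, V. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- Foster, D., Golowich, N., and Han, Y. Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*, 2023.
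- Fujishige, S. *Submodular Functions and Optimization*. Elsevier, 2005.
- Gerchinovitz, S. and Lattimore, T. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- Kocák, T., Neu, G., Valko, M., and Munos, R. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- Kveton, B., Wen, Z., Ashkan, A., Eydgahi, H., and Eriksson, B. Matroid bandits: Fast combinatorial optimization with learning. *UAI*, 2014a.
- Kveton, B., Wen, Z., Ashkan, A., and Valko, M. Learning to act greedily: Polymatroid semi-bandits. arXiv:1405.7752, 2014b.
- Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
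- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Neu, G. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- Perrault, P., Perchet, V., and Valko, M. Exploiting structure of uncertainty for efficient matroid semi-bandits. *ICML*, 2019.
- Sankararaman, K. A. and Slivkins, A. Combinatorial semi-bandits with knapsacks. *AISTATS*, 2018.
- Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- Vural, N. M., Gokcesu, H., Gokcesu, K., and Kozat, S. S. Minimax optimal algorithms for adversarial bandit problem with multiple plays. *IEEE Transactions on Signal Processing*, 2019.
- Wen, Y. Adversarial combinatorial semi-bandits with graph feedback. arXiv:2502.18826, 2025.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

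## A. Proof of Lemma 1

Fix a real number $r<\inf_x\sup_u\Phi(x,u)$. For $h\in\mathbb R^{\{0\}\cup O}$, put $\|h\|_x^2\triangleq h_0^2+\sum_{i\in O}x_ih_i^2$.

**A finite family of alternatives.** By Cauchy–Schwarz, the square root in $\Phi(x,u)$ equals
$$\sup\{\nu(h)^\top(u-x):\|h\|_x<1\},$$
including when it is infinite. So for every $x\in P$, there are $u\in P$ and $h$ such that
$$\|h\|_x<1\qquad\text{and}\qquad\nu(\theta+h)^\top(u-x)>r.$$
For fixed $u$ and $h$, both left-hand sides are continuous in $x$. By compactness, there are a finite open cover $U_1,\dots,U_N$ of $P$, pairs $(u^a,h^a)$ for $a\in[N]$, and a number $\eta>0$ such that
$$
\|h^a\|_x^2\le1-3\eta\quad\text{and}\quad\nu(\theta+h^a)^\top(u^a-x)>r\qquad\text{for all }x\in U_a. \tag{3}
$$
These objects do not depend on $T$ or on the policy. The same is true of the constants implied by $O(\cdot)$ below.

**Change of measure.** Fix a policy. We add $\xi_{0,t}$ to the history in every round, whether or not the policy sees it. Let $\mathbb P_0$ and $\mathbb P_a$ be the laws of this history under $\theta$ and $\theta+h^a$. Let $\hat x\triangleq\frac1T\sum_te_{A_t}\in P$, and choose $a$ such that $\mathbb P_0(\hat x\in U_a)\ge1/N$.

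The log-likelihood ratio is
$$
\Lambda\triangleq\log\frac{d\mathbb P_0}{d\mathbb P_a}=\sum_{t=1}^T\ \sum_{j\in\{0\}\cup(A_t\cap O)}\log\frac{1+\varepsilon\theta_j\xi_{j,t}}{1+\varepsilon(\theta_j+h^a_j)\xi_{j,t}} .
$$
Each logarithm is $O(\varepsilon)$. Under $\mathbb P_0$, given the past and $A_t$, its mean is $\varepsilon^2(h_j^a)^2/2+O(\varepsilon^3)$. Since $T\varepsilon^2/2=\ell$, we obtain
$$
\Lambda=\ell\,\|h^a\|_{\hat x}^2+O(\varepsilon\ell)+M,
$$
where $M$ is a sum of martingale differences with $\mathbb E_0M^2=O(T\varepsilon^2)=O(\ell)$.

Let $G\triangleq\{\hat x\in U_a,\ \Lambda\le(1-\eta)\ell\}$. By (3) and Chebyshev's inequality, for large $T$,
$$\mathbb P_0(G)\ge\frac1N-\mathbb P_0(M>\eta\ell)\ge\frac1{2N}.$$
Since $\ell\to\infty$, it follows that for large $T$,
$$\mathbb P_a(G)\ge \frac{e^{-(1-\eta)\ell}}{2N}>e^{-\ell}=\delta.$$
On $G$, the regret under $\theta+h^a$ exceeds $T\varepsilon r=r\sqrt{2T\ell}$, by (3). Hence $Q_{T,\delta}(\mathcal D)\ge r\sqrt{2T\ell}$ for all large $T$. ∎

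## B. Proof of Theorem 1

We begin with a computation that is used twice. Suppose that $O\ne\emptyset$, and fix $\rho\ge0$. Consider
$$\phi(\beta)\triangleq\sqrt{\rho^2+(|O|-1)/\beta}\qquad(\beta>0).$$
This function is convex, being the Euclidean norm of a vector of nonnegative convex functions. Choose $\theta_0=0$ and $\theta_i=\phi'(1)$ for all $i\in O$.

Let $x\in P$, and let $i$ minimize $x_i$ over $O$. We claim that every action $A$ satisfies
$$
A\cap O=\{i\}\ \text{ and }\ |s^\top(e_A-x)|\ge\rho\quad\Longrightarrow\quad\Phi(x,e_A)\ge\sqrt{\rho^2+|O|-1}. \tag{4}
$$
If $x_i=0$, then $\Phi(x,e_A)=\infty$. Otherwise let $\beta=\sum_{j\in O}x_j$ and $u=e_A$. Using $x_i\le\beta/|O|$ and $\beta+1/\beta\ge2$, we get
$$
\sum_{j\in O}\frac{(u_j-x_j)^2}{x_j}=\frac1{x_i}-2+\beta\ge\frac{|O|-1}\beta .
$$
Therefore $\Phi(x,e_A)\ge\phi'(1)(1-\beta)+\phi(\beta)\ge\phi(1)$, by convexity. This proves (4).

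**Independent rewards, $\mathcal A=\mathcal B$.** Take $O=[n]$, $s=0$ and $\theta=0$. If some $x_i$ is zero, any basis $A\ni i$ gives $\Phi(x,e_A)=\infty$. Otherwise we average, as in the theorem of Kiefer & Wolfowitz (1960). For a random basis $A$ with $\mathbb Ee_A=x$,
$$
\mathbb E\,\Phi(x,e_A)^2=\sum_{i=1}^n\frac{x_i(1-x_i)}{x_i}=n-m .
$$
So some basis satisfies $\Phi(x,e_A)\ge\sqrt k$, and Lemma 1 applies.

**Independent rewards, $\mathcal A=\mathcal I$.** Take $O=[n]$, $s=0$ and $\rho=0$. Then (4) with $A=\{i\}$, followed by Lemma 1, gives $\underline\tau(\mathcal D_{\rm ind})\ge\sqrt{n-1}$.

**Correlated rewards.** Write $\tau=\underline\tau(\mathcal D_{\rm cor})$. Choose $A^+,A^-\in\mathcal A$ with $|A^+\triangle A^-|=2D$. If $\mathcal A=\mathcal I$, remove their common elements so that they are disjoint. Let
$$s=e_{A^+}-e_{A^-},\qquad O=[n]\setminus(A^+\cup A^-).$$
Then $|O|=k-D$ if $\mathcal A=\mathcal B$, and $|O|=k-2D$ if $\mathcal A=\mathcal I$.

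We have $s^\top(e_{A^+}-e_{A^-})=2D$. So for each $x\in P$, some $A'\in\{A^+,A^-\}$ satisfies $|s^\top(e_{A'}-x)|\ge D$. Lemma 1 with $\theta=0$ then gives $\tau\ge D$.

Suppose that $O\ne\emptyset$, and let $i$ minimize $x_i$ over $O$. Since $i$ is not a loop, we obtain an action $A$ by adding $i$ to $A'$ and removing at most one element of $A'$. This action satisfies $A\cap O=\{i\}$ and $|s^\top(e_A-x)|\ge D-1$. By (4) with $\rho=D-1$ and Lemma 1,
$$
\tau^2\ge(D-1)^2+|O|-1\ge k+D^2-4D .
$$
If $O=\emptyset$, then $k\le2D$, and the same bound on $\tau^2$ follows from $\tau\ge D$.

Finally, let $R=\sqrt{k+D^2}$. If $R\ge D+1$, then $\tau^2\ge R^2-4D\ge(R-2)^2$. Otherwise $\tau\ge D>R-1$. In both cases $\tau\ge R-2$. ∎

## C. Proof of Lemma 2

The expectation in the lemma is convex in $u$, and $b_x$ is affine. It therefore suffices to bound it at a vertex $u$ of $P_E$, which is the incidence vector of an action contained in $E$. Let $v=u-c$. Since $u_i\in\{0,1\}$,
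$$v_i^2=(1-2c_i)u_i+c_i^2.$$

**The class $\mathcal D_{\rm sg}$.** The covariance matrix of $X$ is dominated by the identity. Conditioning on $A$, we see that the expectation is at most
$$\mathbb E\sum_{i\in A}\frac{v_i^2}{x_i^2}=\sum_{i\in E}\frac{v_i^2}{x_i}=b_x(u).$$
Moreover, $b_x(x)=\sum_{i\in E}(1-x_i)\le k$.

**The class $\mathcal D_{\rm csg}$.** Every covariance has absolute value at most $1$. By Fact 2, $\mathbb P(i,j\in A)\le x_ix_j$ for $i\neq j$. The expectation is therefore at most
$$
\sum_{i\in E}\frac{v_i^2}{x_i}+\sum_{i\ne j}|v_i||v_j|=\|v\|_1^2+\sum_{i\in E}\frac{1-x_i}{x_i}\,v_i^2 ,
$$
where we used that $v$ vanishes outside $E$. The last sum is the last term of $b_x(u)$.

To bound $\|v\|_1^2$, note that $d\ge0$. Put $\sigma=\|d\|_1$ and $y=d^\top u\in[0,\sigma]$. For $u_i\in\{0,1\}$, we have $|u_i-c_i|=|u_i-z_i|+d_i(2u_i-1)$. By (2), this gives $\|v\|_1\le D-\sigma+2y$. Hence
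$$
\|v\|_1^2\le(D-\sigma)^2+4y(D-\sigma+y)\le(D-\sigma)^2+4Dy .
$$
This proves the variance bound.

It remains to evaluate $b_x$ at $x$. Since $0\le c_i\le2x_i$,
$$(1-2c_i)x_i+c_i^2=x_i+c_i(c_i-2x_i)\le x_i.$$
So the last term of $b_x(x)$ is at most $\sum_{i\in E}(1-x_i)\le k$. The first two terms add up to
$$
D^2+\sigma^2-2D\sum_{i\in H}d_i(1-2x_i),\qquad\text{where }H\triangleq\{i:d_i>0\}. \tag{5}
$$
For $i\in H$, we have $2x_i<z_i\le1$, and so $d_i=z_i-2x_i\le z_i(1-2x_i)$. Taking expectations in (2) also gives
$$
D\ge\mathbb E\|e_A-z\|_1\ge\sum_{i\in H}z_i(1-x_i)\ge\frac12\sum_{i\in H}z_i .
$$
By Cauchy–Schwarz and these two bounds,
$$
\sigma^2\le\Big(\sum_{i\in H}z_i\Big)\Big(\sum_{i\in H}\frac{d_i^2}{z_i}\Big)\le2D\sum_{i\in H}d_i(1-2x_i).
$$
Thus (5) is at most $D^2$, and $b_x(x)\le k+D^2$. ∎

## D. Proof of Theorem 2

We write $C$ for constants depending only on $n$, and $C_\alpha$ for constants depending only on $n$ and $\alpha$. Let
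$$\Gamma\triangleq\sqrt{2VT\ell},\qquad\text{so that}\qquad\frac\ell\lambda=\frac{\lambda VT}2=\frac\Gamma2.$$
We take $T$ large enough that $\lambda\le1$, $J\ge1$ and $1\le\ell\le T$. Each of $\sqrt T$, $\ell$, $1/\lambda$ and $\lambda^2T$ is $o(\Gamma)$. We will exclude four events, each of probability at most $\delta/4$.

**Phase 1.** The probability that some estimate in some stage $j$ has error above $2^{-j}$ is at most
$$\sum_{j=1}^J2n\exp(-N_j4^{-j}/2)\le\delta/4.$$
Suppose that this does not happen. We show by induction that, for all $j$ and all $i\in E_j$,
$$
A^\star\subseteq E_j,\qquad B_{j,i}\subseteq E_j,\qquad\Delta(B_{j,i})\le4m2^{-j}.
$$
This is clear for $j=0$. In stage $j$, every action contained in $E_{j-1}$ is estimated within $m2^{-j}$. So the empirical value of $A^\star$ is within $2m2^{-j}$ of the empirical maximum. Any action with this property has all its arms kept in $E_j$, and has gap at most $4m2^{-j}$. This proves the three claims.

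The regret of Phase 1 is therefore at most
$$
\sum_{j=1}^JnN_j\cdot8m2^{-j}\le C\sum_{j=1}^J2^j(\ell+J-j)\le C2^J\ell\le C\alpha\Gamma. \tag{6}
$$

From now on, we condition on such an outcome of Phase 1. If no rounds remain, we are done. If $E=\emptyset$, then $A^\star=\emptyset$ and there is no further regret. Otherwise, let
$$u\triangleq(1-\alpha^2)e_{A^\star}+\alpha^2w\in K.$$
Since $2^{-J}\le\lambda/\alpha$, we have for all $i\in E$ and $x\in K$,
$$
\Delta(u)\le4m\alpha\lambda,\qquad|\bar\mu_i-\mu_i|\le2^{-J}\le\lambda/\alpha,\qquad x_i\ge\alpha^2/n. \tag{7}
$$
Sums over $t$ below run over Phase 2, and $\mathbb E_t$ is the expectation given the history before round $t$.

**Estimation error.** Put
$$Y_t=\zeta_t^\top(u-x_t),\qquad\tilde Y_t=(1-\tanh(\lambda q_t))Y_t.$$
Since $u$ and $x_t$ vanish outside $E$, we have $\mathbb E_tY_t=(\mu-\bar\mu)^\top(u-x_t)$. By (7), both $|Y_t|$ and $|q_t|$ are at most $M_t\triangleq C_\alpha(1+\|X_t-\mu\|_1)$.

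We use the elementary inequalities
$$|\tanh a|\le\min\{1,|a|\},\qquad|\tanh a-a|\le a^2,\qquad e^{-a}\le1-a+\tfrac12a^2+|a|^3e^{|a|}.$$
They give
$$
e^{-\lambda\tilde Y_t}\le1-\lambda Y_t+\lambda^2\big(q_tY_t+\tfrac12Y_t^2\big)+C\lambda^3M_t^3e^{2M_t}.
$$
Each coordinate of $X_t-\mu$ is sub-Gaussian, so Hölder's inequality yields $\mathbb E_t[M_t^3e^{2M_t}]\le C_\alpha$.

For the second-order term, we have
$$q_tY_t+\tfrac12Y_t^2\le\tfrac12(Y_t+q_t)^2,\qquad Y_t+q_t=\zeta_t^\top(u-c(x_t)).$$
Inside $\zeta_t$, split $X_t-\bar\mu$ into $X_t-\mu$ and $\mu-\bar\mu$. The cross term has mean zero, because $X_t$ is independent of $A_t$. Lemma 2 and (7) then give
$$\mathbb E_t(Y_t+q_t)^2\le b_{x_t}(u)+C_\alpha\lambda^2.$$
Using $1+a\le e^a$, we conclude that
$$
\mathbb E_te^{-\lambda\tilde Y_t}\le\exp\Big(-\lambda(\mu-\bar\mu)^\top(u-x_t)+\tfrac{\lambda^2}2b_{x_t}(u)+C_\alpha\lambda^3\Big).
$$

Since $b_{x_t}$ is affine,
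$$g_t^\top(u-x_t)=\bar\mu^\top(u-x_t)+\tilde Y_t+\tfrac\lambda2\big(b_{x_t}(u)-b_{x_t}(x_t)\big).$$
The last two displays and $b_{x_t}(x_t)\le V$ imply
$$
\mathbb E_t\exp\big(\lambda(\mu-g_t)^\top(u-x_t)\big)\le\exp\big(\lambda^2V/2+C_\alpha\lambda^3\big).
$$
We iterate this bound and apply Markov's inequality. With probability at least $1-\delta/4$,
$$
\sum_t(\mu-g_t)^\top(u-x_t)\le\frac{\ell+\log4}\lambda+\frac{\lambda VT}2+C_\alpha\lambda^2T=(1+o(1))\Gamma. \tag{8}
$$

**Optimization error.** Projection onto $K$ does not increase the distance to $u$. Expanding $\|x_t+g_t/\sqrt T-u\|_2^2$ and summing over $t$ gives
$$
\sum_tg_t^\top(u-x_t)\le\frac{n\sqrt T}2+\frac1{2\sqrt T}\sum_t\|g_t\|_2^2 .
$$
By (7), $\|g_t\|_2^2\le C_\alpha(1+\|X_t-\mu\|_2^2)$. Sub-Gaussianity gives $\mathbb Ee^{(X_i-\mu_i)^2/4}\le\sqrt2$ for each $i$. By convexity, $\mathbb Ee^{\|X-\mu\|_2^2/(4n)}\le\sqrt2$ as well.

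So with probability at least $1-\delta/4$, we have $\sum_t\|X_t-\mu\|_2^2\le4n(T+\ell+\log4)$. On this event,
$$
\sum_tg_t^\top(u-x_t)\le C_\alpha\sqrt T=o(\Gamma). \tag{9}
$$

**Sampling error.** The gap $\Delta(A_t)$ lies in $[0,2m]$ and has conditional mean $\Delta(x_t)$. Since $e^\alpha-1\le\alpha(1+\alpha)$,
$$\mathbb E_t\exp\Big(\frac{\alpha\Delta(A_t)}{2m}\Big)\le\exp\Big(\frac{\alpha(1+\alpha)\Delta(x_t)}{2m}\Big).$$
Hence, with probability at least $1-\delta/4$,
$$
\sum_t\Delta(A_t)\le(1+\alpha)\sum_t\Delta(x_t)+\frac{2m(\ell+\log4)}\alpha. \tag{10}
$$

**Conclusion.** We have $\Delta(x_t)=\Delta(u)+\mu^\top(u-x_t)$. By (7), (8) and (9),
$$\sum_t\Delta(x_t)\le(1+4m\alpha+o(1))\Gamma.$$
Together with (6) and (10), this gives $\mathcal R_T\le(1+C\alpha+o(1))\Gamma$ with probability at least $1-\delta$. The $o(1)$ term is uniform over the class, and is below $\alpha$ for large $T$. Letting $\alpha\to0$ gives the bounds on $\overline\tau$. ∎

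## E. Proof of Theorem 3

**Upper bound.** We may assume that $\ell_+\le nT$, since otherwise the bound follows from $\mathcal R_T\le2mT$. Let $\eta=1/\sqrt T$, $\gamma=\sqrt{\ell_+/(nT)}$ and $u=e_{A^\star}$. Define losses and their implicit-exploration estimates (Kocák et al., 2014; Neu, 2015) by
$$
y_{i,t}=\frac{1-X_{i,t}}2\in[0,1],\qquad\hat y_{i,t}=\frac{y_{i,t}\,\mathbb I\{i\in A_t\}}{x_{i,t}+\gamma}.
$$
The policy draws $A_t$ by Fact 2 from
$$x_t=\arg\min_{x\in P}\Big(\eta\sum_{t'<t}\hat y_{t'}^\top x-2\sum_i\sqrt{x_i}\Big).$$

The standard analysis of this regularizer for nonnegative losses (Audibert et al., 2014; Lattimore & Szepesvári, 2020, Chapter 28) gives the first inequality below. The second uses $x_{i,t}\hat y_{i,t}\le1$.
$$
\sum_t\hat y_t^\top(x_t-u)\le\frac{2\sqrt{nm}}\eta+\eta\sum_{t,i}x_{i,t}^{3/2}\hat y_{i,t}^2\le\frac{2\sqrt{nm}}\eta+\eta\sum_{t,i}\sqrt{x_{i,t}}\,\hat y_{i,t}. \tag{11}
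$$

Fact 2 lets us extend the concentration lemma of Neu (2015) to all arms at once, with no factor $m$. Let $a_{i,t}\in[0,1]$ be determined by the history before round $t$. We apply $e^{p/(1+p)}\le1+p$ with $p=\gamma a_{i,t}y_{i,t}/x_{i,t}$ and get
$$e^{\gamma a_{i,t}\hat y_{i,t}}\le1+\frac{\gamma a_{i,t}y_{i,t}}{x_{i,t}}\,\mathbb I\{i\in A_t\}.$$
Multiply over $i$, expand the product, and apply Fact 2 to each term. This yields
$$
\mathbb E_t\Big[e^{\gamma a_t^\top\hat y_t}\,\Big|\,y_t\Big]\le\prod_i(1+\gamma a_{i,t}y_{i,t})\le e^{\gamma a_t^\top y_t}.
$$
So with probability at least $1-\delta/4$,
$$
\sum_ta_t^\top(\hat y_t-y_t)\le\ell_+/\gamma. \tag{12}
$$

By the definition of $\hat y_t$,
$$y_t^\top(e_{A_t}-u)=\hat y_t^\top(x_t-u)+\gamma\sum_i\hat y_{i,t}+u^\top(\hat y_t-y_t).$$
We apply (11), and then (12) three times, with $a_{i,t}$ equal to $\sqrt{x_{i,t}}$, to $1$ and to $u_i$. Since $\sum_i\sqrt{x_{i,t}}\le\sqrt{nm}$, with probability at least $1-3\delta/4$,
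$$
\begin{aligned}
\sum_ty_t^\top(e_{A_t}-u)&\le\frac{2\sqrt{nm}}\eta+\eta\Big(T\sqrt{nm}+\frac{\ell_+}\gamma\Big)+\gamma nT+\ell_++\frac{\ell_+}\gamma\\
&\le3\sqrt{nmT}+4\sqrt{nT\ell_+}.
\end{aligned}
$$

All bases have the same size, so
$$\mathcal R_T=2\sum_ty_t^\top(e_{A_t}-u)+\sum_t(\mu-X_t)^\top(u-e_{A_t}).$$
Given the past and $A_t$, each term of the last sum is centered and involves at most $2D$ arms. It is sub-Gaussian with variance proxy $4D^2$ in general, and $2D$ under independence. With probability at least $1-\delta/4$, the sum is therefore at most $2D\sqrt{2T\ell_+}$ in the first case and $2\sqrt{DT\ell_+}$ in the second. This proves the first item.

**Lower bounds.** We follow the two-point method of Gerchinovitz & Lattimore (2016). The Bretagnolle–Huber inequality states that
$$\mathbb P(G)+\mathbb P'(G^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$$
for every event $G$. So if $\mathrm{KL}(\mathbb P,\mathbb P')<\ell_-$, these two probabilities cannot both be at most $\delta$. For $0<\epsilon^2\le1/6$, the divergence between random signs with means $\epsilon$ and $-\epsilon$ is at most $4\epsilon^2/(1-\epsilon^2)<6\epsilon^2$.

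*Independent rewards.* Let $\epsilon^2=k\ell_-/(6T)$. Suppose that a policy has $\mathcal R_T<\epsilon T/2$ with probability at least $1-\delta$ on every instance. Fix a basis $B$. Under $\mathbb P$, the arms of $B$ give reward $0$, and the other arms are independent signs with mean $-\epsilon$.

Let $S$ be the total number of plays of arms outside $B$. Then $\mathcal R_T=\epsilon S$, so $\mathbb P(S\ge T/2)\le\delta$. Since $\delta\le e^{-m}$, we get $\mathbb ES\le T/2+\delta mT\le T$. Some arm $i\notin B$ is thus played at most $T/k$ times in expectation.

Obtain $\mathbb P'$ by changing the mean of this arm to $\epsilon$. Then $\mathrm{KL}(\mathbb P,\mathbb P')<\ell_-$. Under $\mathbb P'$, exchanging $i$ into $B$ gives value $\epsilon$, so every basis without $i$ has gap at least $\epsilon$. Hence $\mathbb P'(S<T/2)\le\delta$, a contradiction. Therefore
$$Q_{T,\delta}(\mathcal D_{\rm cor})\ge Q_{T,\delta}(\mathcal D_{\rm ind})\ge\epsilon T/2\ge\tfrac15\sqrt{kT\ell_-}.$$

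*Correlated rewards.* Let $\epsilon^2=\ell_-/(6T)$, and take $s$ as in Appendix B. Consider the two instances $X=\xi s$, where the sign $\xi$ has mean $\epsilon$ or $-\epsilon$. The divergence between the two laws of the history is less than $\ell_-$.

For every action, the gaps in the two instances add up to at least $2\epsilon D$. So no sequence of actions has regret below $\epsilon DT$ in both. The Bretagnolle–Huber inequality now gives
$$Q_{T,\delta}(\mathcal D_{\rm cor})\ge\epsilon DT\ge\tfrac25D\sqrt{T\ell_-}.\qquad∎$$
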